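\documentclass[conference,10pt]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{Very Pliable Index Codes Can Be\\ Exponentially Shorter Than Pliable Index Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pliable index code may deliver any new message to each receiver, but it fixes the index of that message in advance. A very-pliable (VP) code lets the index depend on the message realisation. This paper shows that the resulting gain can be exponential. For every alphabet size $k$ and every $h\ge1$, we construct an instance that has a zero-error VP code with $6^hk$ codewords, while every zero-error pliable code, linear or not and over any alphabet, has rate at least $2^h$. For each fixed $k$, a second family of instances separates the two zero-error rates by a factor of $\Omega(m^{1/6})$, where $m$ is the number of messages. Finally, for uniform binary messages and any positive error probability, a one-bit VP code can serve instances whose pliable rate is arbitrarily large.
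\end{abstract}

\section{Introduction}

In many broadcast applications, a receiver wants fresh content and does not mind which item it gets. Index coding~\cite{bbjk} models a broadcast to receivers that already hold some of the messages, and pliable index coding~\cite{bf} adapts it to such applications by accepting any new message at each receiver. The freedom is valuable: $O(\log^2N)$ transmissions suffice for every instance with $N$ receivers~\cite{sf}.

A pliable code still settles, at design time, which message each receiver will get. Ong and Vellambi~\cite{ov} removed this restriction. In their \emph{very-pliable} (VP) codes, the decoded index may change with the values of the messages. They proved that scalar linear codes gain nothing from the change. They also found, by computer search on a three-message instance, a non-linear VP code of rate $1.7297$ where pliable codes need rate $2$. On that instance, the gain disappears as the alphabet grows.

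The ratio of these two rates is below $1.16$. This leaves open whether the fixed decoding choice is a mild convention or a major cost. The question also concerns converses. Lower bounds for pliable index coding typically fix a decoding choice and then follow a decoding chain~\cite{lt,ovsk,sk}. One would like to know how much of such a bound survives when the choice is not fixed.

We show that very little need survive. Fixing the decoding choice can make the broadcast exponentially longer, even for binary messages and zero error.

\subsection{Contributions}

Let $\alpha_k$ be the optimal zero-error VP rate for alphabet size $k$, and let $\beta_*$ be the infimum of the zero-error pliable rates over all alphabets. We prove the following.
\begin{enumerate}
\item \emph{An exponential gap.} For all $k\ge2$ and $h\ge1$, some instance has
\[
\alpha_k\le1+h\log_k6,\qquad \beta_*\ge2^h .
\]
\item \emph{A gap polynomial in the number $m$ of messages.} For every $k\ge2$, there are arbitrarily large instances with
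\[
\beta_*/\alpha_k\ge\tfrac18\bigl(m/(2k)\bigr)^{1/6}.
\]
\item \emph{One bit against arbitrarily many.} For all $h\ge1$ and $\epsilon>0$, some instance with $\beta_*\ge h+1$ has a one-bit VP code for binary messages that satisfies all receivers simultaneously on at least a fraction $1-\epsilon$ of the realisations. Pliable codes remain long when allowed the same error.
\end{enumerate}
Results~1 and 2 are in the model of~\cite{ov}, and their codes are explicit. The instances in them depend on $k$. All three families have many receivers, as the bound of~\cite{sf} requires.

Results~1 and 2 come from a device that we call a \emph{selector}. With only six codewords, it lets the receivers agree on an arbitrarily large set of messages and learn their values. The set depends on the realisation, and it tells the sender which other messages to add together. We design the instances so that any receiver that suffers interference in this sum has already learnt a new message from the selector. Result~3 uses a different mechanism, in which a majority rule on an odd cycle is composed with itself.

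Several ingredients have precedents. Our converse tool restates the acyclic-subgraph bound~\cite{bbjk,ntz}, as applied to pliable codes in~\cite{lt,ovsk}. One step of the selector is a decomposition of a complete bipartite graph into star forests, a problem studied by Egawa et al.~\cite{egawa}. The selector's agreement property resembles condition-based consensus~\cite{mrr}. Blasiak et al.~\cite{bkl} amplified gaps in index coding by substituting instances into one another. The majority rule is the standard large independent set of the folded cube, in the spirit of Ruzsa's niveau sets~\cite{ruzsa}. All the facts needed for the three results are proved below.

\section{Problem Formulation}

For integers $a\le b$, write $[a:b]=\{a,\dots,b\}$. A sender holds a set $V$ of $m$ messages, each with a value in $[0:k-1]$, where $k\ge2$. A realisation is a vector $x\in[0:k-1]^V$, and $x_S$ is its restriction to $S\subseteq V$.

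It will be convenient to name a receiver by the messages that it \emph{lacks}. Thus receiver $R$, where $\emptyset\ne R\subseteq V$, has side information $x_{V\setminus R}$. An instance is a pair $(V,\cR)$, where $\cR$ is a family of receivers. A VP code of size $t$ has
\begin{itemize}
\item an encoder $\mathsf E:[0:k-1]^V\to[0:t-1]$;
\item for each $R\in\cR$, a decoder that maps $(\mathsf E(x),x_{V\setminus R})$ to a pair $(i,v)\in R\times[0:k-1]$.
\end{itemize}
The code \emph{succeeds} on $x$ if the output $(i,v)$ of every receiver satisfies $x_i=v$. It is an \emph{$\epsilon$-error} code if it succeeds on at least a fraction $1-\epsilon$ of all realisations. Codes are zero-error unless stated otherwise. A code is \emph{pliable} if each receiver $R$ always outputs the same index $D(R)$.

The rate of a code is $\log_kt$. The least rates of zero-error VP codes and zero-error pliable codes are $\alpha_k$ and $\beta_k$, respectively, and $\beta_*:=\inf_k\beta_k$.

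A VP receiver can decode exactly when all realisations consistent with its observations agree on some message that it lacks. This can happen for a simple reason.

\begin{example}\label{eg:pair}
Suppose that a receiver lacks two bits, and that no two of its candidate pairs are complementary. It then has at most one candidate from $\{00,11\}$ and at most one from $\{01,10\}$. These agree in one position, so the receiver decodes a bit. Which bit it decodes depends on the candidates.
\end{example}

\section{Results}

We first prepare the converse tool and the selector, and then prove the three results in order.

Call a family $\cS\subseteq2^V$ \emph{closed} if it contains $\emptyset$ and is closed under unions. Call it \emph{admissible} for $(V,\cR)$ if, in addition, no receiver belongs to $\cS$. A set is \emph{$\cS$-free} if none of its non-empty subsets belongs to $\cS$. Define
\begin{equation}
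\rho:=\min_{\cS\text{ admissible}}\ \max\{|I|: I\subseteq V\text{ is $\cS$-free}\}.
\end{equation}

\begin{lemma}\label{lem:converse}
In any pliable code, at most $k^{m-\rho}$ of the realisations on which the code succeeds share a codeword. Hence an $\epsilon$-error pliable code has size at least $(1-\epsilon)k^\rho$, and $\beta_*\ge\rho$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:converse}]
Let $\cS$ consist of the sets $S$ such that $D(R)\notin S$ for every receiver $R\supseteq S$. This family is closed, and it contains no receiver because $D(R)\in R$. So there is an $\cS$-free set $I$ of size $\rho$.

Suppose that the code succeeds on distinct $x,x'$ with $\mathsf E(x)=\mathsf E(x')$, and let $S$ be the set on which they differ. A receiver $R\supseteq S$ has the same observations under both, so $x_{D(R)}=x'_{D(R)}$. Thus $S\in\cS$, and therefore $S\not\subseteq I$. Successful realisations with a common codeword thus have distinct restrictions to $V\setminus I$.
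\end{IEEEproof}

Let $\cS$ be closed. The \emph{core} of a set $B$ is the union of all members of $\cS$ contained in $B$; it is itself a member. For $U\in\cS$, define
\begin{equation}
\cS/U:=\{S\subseteq V\setminus U: S\cup U\in\cS\},
\end{equation}
which is a closed family on $V\setminus U$.

\begin{lemma}\label{lem:free}
Let $\cS$ be closed.
\begin{enumerate}
\item[(a)] Let $U\in\cS$. If $I\subseteq U$ is $\cS$-free and $J\subseteq V\setminus U$ is $(\cS/U)$-free, then $I\cup J$ is $\cS$-free.
\item[(b)] If $I\subseteq B$ is $\cS$-free and $i\in B$ lies outside the core of $B$, then $I\cup\{i\}$ is $\cS$-free.
\item[(c)] If $B_1,\dots,B_q$ are disjoint and no union of one or more of them belongs to $\cS$, then their union contains an $\cS$-free set of size $q$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:free}]
For (a), let $S\subseteq I\cup J$ belong to $\cS$. Then $S\cup U\in\cS$, so $S\cap J\in\cS/U$, and $S\cap J$ is empty. Hence $S\subseteq I$, and $S$ is empty.

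For (b), a member of $\cS$ inside $I\cup\{i\}$ lies in the core of $B$. It omits $i$, and so it is empty.

For (c), use induction on $q$, the case $q=0$ being trivial. The union of all $q$ sets is not a member, so it has an element $i$ outside its core, say $i\in B_q$. By (b), we may add $i$ to a free set of size $q-1$ in $B_1\cup\dots\cup B_{q-1}$.
\end{IEEEproof}

Next, consider a rooted binary tree whose internal nodes are labelled AND or OR. A \emph{selection} is a set of leaves reached from the root by following both children at each AND node and one child at each OR node. A \emph{cut} is defined in the same way with the two labels exchanged. These are the minterms and maxterms of a read-once formula, and they have two standard properties:
\begin{itemize}
\item[(T1)] A cut and a selection share exactly one leaf.
\item[(T2)] A set of leaves that contains no cut is disjoint from some selection.
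\end{itemize}
Both follow by induction on the tree. For (T1), exactly one child of the root is followed by both the cut and the selection. For (T2), the set contains no cut of either child if the root is AND, and no cut of at least one child if the root is OR.

Now place one message at each leaf. A \emph{selector with $K$ colours} assigns to each realisation $z$ of these messages a colour $\chi(z)$, from a set of size $K$, and a selection $T(z)$, subject to the following condition:
\begin{itemize}
\item[(S)] If $z$ and $z'$ agree outside some selection and $\chi(z)=\chi(z')$, then $T(z)=T(z')$, and $z$ and $z'$ agree on $T(z)$.
\end{itemize}
So a party that hears the colour, and whose missing messages lie within any one selection, can find $T(z)$ and all the values on it. Some colours may be unused.

\begin{lemma}\label{lem:selector}
Let $k\ge2$ and let $\ell$ be a power of two. There is a tree with at most $k\ell^5$ leaves, all of whose selections have size $\ell$, that has a selector with six colours.
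\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:selector}]
We use two steps, each of which joins two copies of a tree under a new root.

\emph{AND step.} Take the pair of the two old colours and the union of the two old selections. Condition (S) holds because it holds in each copy. The selections double in size, and $K$ colours become $K^2$.

\emph{OR step.} Suppose that there are $2q$ colours, written as pairs in $[1:q]\times\{0,1\}$. Let copy $j\in\{1,2\}$ have colour $(a_j,e_j)$. Define a new colour $c$ and a winning copy $w$ by
\begin{equation}
(c,w)=\begin{cases}
(a_1,\,1), & a_1\ne a_2,\ e_1=e_2,\\
(a_2,\,2), & a_1\ne a_2,\ e_1\ne e_2,\\
(q+1+e_1,\,1), & a_1=a_2.
\end{cases}
\end{equation}
The new selection is that of the winner. For either $j$, the values $c$ and $(a_j,e_j)$ determine the winner and its old colour:
\begin{itemize}
\item If $c>q$, copy 1 wins, with colour $(a_j,c-q-1)$.
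\item If $c=a_j$, copy $j$ wins, with colour $(a_j,e_j)$.
\item Otherwise the other copy wins. Its colour is $(c,1-e_1)$ if $j=1$, and $(c,e_2)$ if $j=2$.
\end{itemize}
Let $z,z'$ agree outside a selection of the new tree and have the same new colour. They agree on the whole of one copy. By the above, they have the same winner, and the winner has the same old colour under both. Condition (S) for the winning copy now gives (S) for the new tree. The selections keep their size, and $2q$ colours become $q+2$. In particular, $4+2^r$ colours become $4+2^{r-1}$ for $r\ge1$.

Start with a single leaf, coloured by its value. Let $r\ge1$ be the least integer with $4+2^r\ge k$. After $r-1$ OR steps, we have six colours, $2^{r-1}\le k$ leaves, and selections of size one. From then on, one AND step followed by four OR steps changes the number of colours as
\[
6\to36\to20\to12\to8\to6 .
\]
This doubles the size of the selections and multiplies the number of leaves by $32$. Repeat it $\log_2\ell$ times.
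\end{IEEEproof}

Our two zero-error constructions share a layout. Take disjoint copies of the tree of Lemma~\ref{lem:selector}, numbered $1,2,\dots$. Each leaf $i$ carries an \emph{address message} $Z_i$ and its own set $V_i$ of \emph{data messages}. For a leaf $i$ and a set $L$ of leaves, put
\begin{equation}
B_i:=\{Z_i\}\cup V_i,\qquad B_L:=\bigcup_{i\in L}B_i .
\end{equation}
Call $B_L$ a \emph{$g$-prefix} if $L$ lies in the first $g$ trees and its part in each tree is contained in a selection. The only $0$-prefix is $\emptyset$.

The sender will apply the selector to the address messages of each tree $j$, obtain a selection $T_j$, and broadcast the colour. Every receiver will be the union of a prefix $B_L$ and some further data messages. It therefore lacks only the address messages at $L$, and (S) gives:
\begin{itemize}
\item[(P)] The receiver learns every $T_j$. If $L$ meets some $T_j$, it also decodes a new address message.
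\end{itemize}

\begin{theorem}\label{thm:exp}
For all integers $k,d\ge2$ and $h\ge1$, there is an instance with at most $k^hd^{12h^2}$ messages for which
\begin{equation}
\alpha_k\le1+h(d-1)\log_k6,\qquad\beta_*\ge d^h .
\end{equation}
\end{theorem}

The proof repeats a step that multiplies the pliable lower bound by $d$, but adds only $d-1$ colours to the VP broadcast.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exp}]
Suppose that an instance on $m$ messages has $\rho\ge b\ge1$, where $b$ is an integer, and has a VP code of size $t$ with encoder $\mathsf E$. We build an instance with $\rho\ge db$ and a VP code of size $6^{d-1}t$.

\emph{The instance.} Let $\ell$ be the power of two with $db\le\ell<2db$. Use the layout with $d-1$ trees, and let each $V_i$ be a copy of the old instance. Add one more copy $V_0$, attached to no leaf. The receivers are all sets of the following types.
\begin{itemize}
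\item Type $g\in[1:d-1]$: the set $U\cup\bigcup_{i\in C}R_i$, where $U$ is a $(g-1)$-prefix, $C$ is a cut of tree $g$, and each $R_i$ is a receiver of the copy $V_i$.
\item Type $d$: the set $U\cup R_0$, where $U$ is a $(d-1)$-prefix and $R_0$ is a receiver of the copy $V_0$.
\end{itemize}

\emph{The VP code.} Broadcast the $d-1$ colours and
\begin{equation}\label{eq:sum}
\mathsf E(x_{V_0})+\sum_{j=1}^{d-1}\sum_{i\in T_j}\mathsf E(x_{V_i})\pmod t .
\end{equation}
Consider a receiver with prefix $B_L$. By (P), it knows which terms occur in~\eqref{eq:sum}, and we may assume that $L$ meets no $T_j$. It then knows every copy occurring in~\eqref{eq:sum} except one, say $V_i$. For type $d$, we have $i=0$. For type $g<d$, the index $i$ is the unique leaf of $C\cap T_g$, by (T1). The receiver subtracts the other terms to get $\mathsf E(x_{V_i})$. Within $V_i$ it lacks exactly $R_i$, so the old decoder of $R_i$ gives it a new message.

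\emph{The converse.} Suppose that some admissible $\cS$ has no free set of size $db$. For each $g\in[0:d-1]$, we find a $g$-prefix that belongs to $\cS$ and contains an $\cS$-free set of size $gb$. For $g=0$, take $\emptyset$.

Let $g\in[1:d-1]$, and let $U$ be the prefix found for $g-1$. Call a leaf $i$ of tree $g$ \emph{blocked} if some receiver $R_i$ of the copy $V_i$ belongs to $\cS/U$. If the blocked leaves contained a cut $C$, the receiver $U\cup\bigcup_{i\in C}R_i$ would belong to $\cS$. So by (T2), some selection $Q$ of tree $g$ has no blocked leaf. For each $i\in Q$, the members of $\cS/U$ inside $V_i$ form an admissible family for that copy. Hence $V_i$ contains an $(\cS/U)$-free set of size $b$.

There is a non-empty $L\subseteq Q$ with $B_L\in\cS/U$. Otherwise, Lemma~\ref{lem:free}(c) would give an $(\cS/U)$-free set of size $\ell\ge db$, and this set would be $\cS$-free by Lemma~\ref{lem:free}(a). Now $U\cup B_L$ is a $g$-prefix in $\cS$, and it includes $V_i$ for some $i\in Q$. By Lemma~\ref{lem:free}(a), it contains an $\cS$-free set of size $(g-1)b+b$, as required.

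Finally, let $U$ be the prefix found for $d-1$. Because of the receivers of type $d$, no receiver of the copy $V_0$ belongs to $\cS/U$. So $V_0$ contains an $(\cS/U)$-free set of size $b$. Lemma~\ref{lem:free}(a) then gives an $\cS$-free set of size $db$, a contradiction. Thus $\rho\ge db$.

\emph{Iteration.} Start from one message and one receiver, with $b=1$ and $t=k$. After $h$ steps, $\rho\ge d^h$ and the VP code has size $6^{h(d-1)}k$. Lemma~\ref{lem:converse} gives the bound on $\beta_*$.

In step $s\le h$, each tree has $M\le k(2d^s)^5$ leaves. The number of messages grows from $m$ to
\[
(d-1)M(m+1)+m\le2dMm\le kd^{5s+7}m\le kd^{12h}m .
\]
The final instance therefore has at most $k^hd^{12h^2}$ messages.
\end{IEEEproof}

Setting $d=2$ gives Result~1. Taking further $k=2$, or $h=\lfloor\log_6k\rfloor$, yields the following.

\begin{corollary}
For every $h\ge1$, there is an instance with
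\begin{equation}
\alpha_2\le1+2.6h,\qquad\beta_*\ge2^h .
\end{equation}
For every $k\ge6$, there is an instance with
\begin{equation}
\alpha_k\le2,\qquad\beta_*\ge\tfrac12k^{0.38}.
\end{equation}
\end{corollary}

We now measure the gain against the number of messages. For fixed $k$ and $h\ge2$, letting $d$ grow in Theorem~\ref{thm:exp} already gives a polynomial gap. A direct construction gives a larger exponent.

\begin{theorem}\label{thm:poly}
Let $k\ge2$ and let $\ell$ be a power of two. There is an instance with $m\le2k\ell^6$ messages for which
\begin{equation}
\alpha_k\le4\ell,\qquad\beta_*\ge\ell^2/2 .
\end{equation}
In particular, $\beta_*/\alpha_k\ge\frac18(m/(2k))^{1/6}$.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:poly}]
\emph{The instance.} Use the layout with $\ell$ trees, each with selections of size $\ell$, and with one data message $W_i$ at each leaf $i$. There are at most $2k\ell^6$ messages. Write $W_Y=\{W_i:i\in Y\}$. For $g\in[1:\ell]$, the receivers of type $g$ are all sets $U\cup W_Y$, where $U$ is a $(g-1)$-prefix and $Y$ is a set of leaves of tree $g$ that contains a cut.

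\emph{The VP code.} List the values of $W_{T_j}$ from left to right, to form a vector of length $\ell$. Broadcast the $\ell$ colours and the sum of these $\ell$ vectors modulo $k$. The rate is $\ell(1+\log_k6)\le4\ell$.

Consider a receiver $B_L\cup W_Y$ of type $g$. By (P), it knows every $T_j$, and we may assume that $L$ meets none of them. It then knows the vector of every tree other than $g$, so it recovers the values of $W_{T_g}$. By (T1), $Y$ meets $T_g$, and one of these messages is new.

\emph{The converse.} Let $\cS$ be admissible. We choose one selection from each tree in turn. The leaves chosen so far are kept in two disjoint sets $L$ and $P$, both initially empty. With $U=B_L$, we maintain two properties:
\begin{itemize}
\item[(i)] $U\in\cS$, and $U$ contains an $\cS$-free set of size at least $|L|/2$.
\item[(ii)] $B_{P'}\notin\cS/U$ for every non-empty $P'\subseteq P$.
\end{itemize}

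When we reach tree $g$, the set $U$ is a $(g-1)$-prefix. Let $W_Y$ be the core, with respect to $\cS/U$, of the set of all data messages of tree $g$. Since $U\cup W_Y\in\cS$ is not a receiver, $Y$ contains no cut. By (T2), we can choose a selection $Q$ of tree $g$ disjoint from $Y$. The set $W_Q$ avoids the core, so it is $(\cS/U)$-free.

Let $A$ be the largest subset of $P\cup Q$ with $B_A\in\cS/U$. It exists because $\cS/U$ is closed, and it may be empty. The set $B_A$ contains two $(\cS/U)$-free sets:
\begin{itemize}
\item the set $W_{A\cap Q}$, of size $|A\cap Q|$;
\item a set of size $|A\cap P|$, by (ii) and Lemma~\ref{lem:free}(c).
\end{itemize}
One of them has size at least $|A|/2$. Replace $L$ by $L\cup A$, and $P$ by $(P\cup Q)\setminus A$. Property (i) persists by Lemma~\ref{lem:free}(a), and (ii) by the maximality of $A$.

After the last tree, $|L|+|P|=\ell^2$. By (ii) and Lemma~\ref{lem:free}(c), $B_P$ contains an $(\cS/U)$-free set of size $|P|$. With (i) and Lemma~\ref{lem:free}(a), this gives an $\cS$-free set of size at least
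\[
|L|/2+|P|\ge\ell^2/2 .
\]
So $\rho\ge\ell^2/2$, and Lemma~\ref{lem:converse} completes the proof.
\end{IEEEproof}

\begin{remark}
Over any finite field, the optimal scalar linear VP rate equals the optimal scalar linear pliable rate~\cite[Theorem~2]{ov}. Theorems~\ref{thm:exp} and~\ref{thm:poly} therefore give the same gaps between non-linear and scalar linear VP codes.
\end{remark}

In Theorem~\ref{thm:exp}, the VP length still grows with the pliable rate. For binary messages, it need not grow at all once a small error is allowed. We will use the next lemma to create the situation of Example~\ref{eg:pair}. A binary function is \emph{balanced} if it takes both values equally often.

\begin{lemma}\label{lem:cycle}
For odd $n\ge3$, there are a balanced function $\phi:\{0,1\}^n\to\{0,1\}$ and a set $\Theta\subseteq\{0,1\}^n$ of density at most $4/\sqrt n$ with the following property. If $u,u'\notin\Theta$ differ in exactly two positions, and these are cyclically adjacent, then $\phi(u)\ne\phi(u')$.
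\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:cycle}]
Take indices modulo $n$, and let $A_j=\{j,j+2,\dots,j+n-1\}$. This set contains both ends of the edge $\{j-1,j\}$ of the $n$-cycle, and exactly one end of every other edge. Define
\[
s_j(u)=\bigoplus_{i\in A_j}u_i,\qquad\sigma(u)=\sum_{j=0}^{n-1}(-1)^{s_j(u)} .
\]
The integer $\sigma(u)$ is odd. Let $\Theta=\{u:|\sigma(u)|=1\}$.

Let $u'$ be obtained by flipping $u_{j-1}$ and $u_j$. Every parity except $s_j$ flips, so $\sigma(u')=-\sigma(u)\pm2$. Hence neither $\{\sigma\ge3\}$ nor $\{\sigma\le-3\}$ contains both $u$ and $u'$. In particular, each of these sets has density at most $1/2$. Put $\phi=0$ on the first and $\phi=1$ on the second, and define $\phi$ on $\Theta$ so that it is balanced.

The map $u\mapsto(s_j(u))_j$ is linear over $\mathbb F_2$. Its image contains all vectors of weight $n-1$, and hence all vectors of even weight. So each vector in the image arises with probability at most $2^{1-n}$ when $u$ is uniform. The density of $\Theta$ is therefore at most
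\[
2\binom n{(n-1)/2}2^{1-n}\le\frac4{\sqrt n},
\]
as claimed.
\end{IEEEproof}

\begin{theorem}\label{thm:onebit}
For all $h\ge1$ and $\epsilon\in(0,1)$, there is an instance such that
\begin{enumerate}
\item[(a)] for binary messages, it has an $\epsilon$-error VP code of size two;
\item[(b)] for all $k\ge2$ and $\delta\in[0,1)$, every $\delta$-error pliable code has size at least $(1-\delta)k^{h+1}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:onebit}]
We show by induction on $h\ge0$ that, for every $\epsilon\in(0,1)$, there are an instance $(V,\cR)$, a balanced function $\mathsf E:\{0,1\}^V\to\{0,1\}$, and a set $\Gamma\subseteq\{0,1\}^V$ of density at least $1-\epsilon$, with these properties:
\begin{itemize}
\item[(i)] For each receiver $R$, the realisations in $\Gamma$ with any given codeword and side information all agree on some message in $R$.
\item[(ii)] For each admissible $\cS$, some receiver contains an $\cS$-free set of size $h+1$.
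\end{itemize}
Property (i) gives decoders that succeed on all of $\Gamma$, which proves (a). Property (ii) and Lemma~\ref{lem:converse} prove (b).

For $h=0$, take one message and one receiver, send the message uncoded, and let $\Gamma=\{0,1\}$.

For $h\ge1$, choose an odd $n$ with $4/\sqrt n\le\epsilon/2$. Take $n$ disjoint copies $(V_j,\cR_j,\mathsf E_j,\Gamma_j)$, indexed modulo $n$, of the construction for $h-1$ and $\epsilon/(2n)$. The new receivers are all sets
\[
R_j\cup R_{j+1},\qquad R_j\in\cR_j,\ R_{j+1}\in\cR_{j+1}.
\]
Put $u_j=\mathsf E_j(x_{V_j})$ and $\mathsf E(x)=\phi(u)$. Let $\Gamma$ consist of the $x$ with $u\notin\Theta$ and $x_{V_j}\in\Gamma_j$ for all $j$. If $x$ is uniform, so is $u$. Hence $\mathsf E$ is balanced, and $\Gamma$ has density at least $1-\epsilon$ by the union bound.

For (i), fix a receiver $R_j\cup R_{j+1}$, a codeword and the side information. The side information determines all bits of $u$ except $u_j$ and $u_{j+1}$. By Lemma~\ref{lem:cycle}, no two candidates in $\Gamma$ give complementary pairs $(u_j,u_{j+1})$. By Example~\ref{eg:pair}, all candidates agree on one of these bits, say $u_j$. Their restrictions to $V_j$ lie in $\Gamma_j$, have the same codeword under $\mathsf E_j$, and agree outside $R_j$. By induction, they agree on a message in $R_j$.

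For (ii), let $\cS$ be admissible. Call copy $j$ \emph{blocked} if $\cS$ contains a member of $\cR_j$. Two adjacent copies cannot both be blocked, as $\cS$ would then contain a new receiver. Since $n$ is odd, some two adjacent copies $j$ and $j+1$ are both unblocked. The members of $\cS$ inside either copy form an admissible family for it. By induction, there are $R_j\in\cR_j$ and $R_{j+1}\in\cR_{j+1}$ that each contain an $\cS$-free set of size $h$.

The receiver $R=R_j\cup R_{j+1}$ is not in $\cS$, so some $i\in R$ lies outside the core of $R$. This message lies in one of the two copies. Add it to the free set from the other copy. By Lemma~\ref{lem:free}(b), the result is an $\cS$-free subset of $R$ of size $h+1$.
\end{IEEEproof}

The sender knows whether $x\in\Gamma$. The error can therefore be traded for an occasional long codeword.

\begin{corollary}\label{cor:variable}
For every $h\ge1$, there is an instance with the following property for independent uniform binary messages. Some zero-error VP code with prefix-free codewords has expected length below two bits, while every such pliable code has expected length at least $h+1$ bits.
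\end{corollary}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:variable}]
Use the instance of Theorem~\ref{thm:onebit} with $\epsilon=2^{-h-2}$. It has a zero-error pliable code of $2^h$ bits, defined recursively: send the pliable codeword of copy $0$, and the bitwise sum of the pliable codewords of the copies in $A_0$. The first part serves the receivers on the edge $\{n-1,0\}$, and the second serves all others.

For $x\in\Gamma$, send the word $0$ if $\mathsf E(x)=0$, and the word $10$ otherwise. For $x\notin\Gamma$, send $11$ followed by the pliable codeword. The expected length is at most $3/2+\epsilon(2^h+1)<2$.

By Lemma~\ref{lem:converse}, each codeword of a zero-error pliable code has probability at most $2^{-h-1}$. The codeword entropy, and hence the expected length, is at least $h+1$ bits.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:onebit} is false for $\epsilon=0$. Consider a zero-error VP code of size two for binary messages, and fix the side information of a receiver $R$. Each codeword confines $x_R$ to a half-cube, and two half-cubes cover a cube only if they are complementary. Hence
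\[
(-1)^{\mathsf E(x)}=\sum_{i\in R}c_i(x_{V\setminus R})(-1)^{x_i}
\]
for some functions $c_i$. Any set $S$ in the Fourier support of $(-1)^{\mathsf E}$ thus meets every receiver exactly once, and $\bigoplus_{i\in S}x_i$ is a pliable code of rate one.
\end{remark}

\begin{remark}
We have not shown that the gaps in Theorems~\ref{thm:exp} and~\ref{thm:poly} are the largest possible. In particular, we do not know whether $\alpha_2=O(\log m)$ and $\beta_*=m^{\Omega(1)}$ can hold on the same instances, or whether $\beta_*$ can be unbounded while $\alpha_2$ stays bounded.
\end{remark}

\end{document}
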